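\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathcal X}
\newcommand{\spn}{\operatorname{span}}

\title{The Mean/Max Statistic and the Classification of Optimal Likelihood Ratio Tests between Analytic Location-Scale Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood ratio test between uniform and exponential tails is based on the mean/max statistic, and it is the most powerful invariant test. In this paper, we find all the pairs of location-scale families with this optimality property, among bounded densities whose logarithm is analytic up to logarithmic terms at the endpoints and whose tails are $O(|z|^{-1-\varepsilon})$. The likelihood ratio test is most powerful invariant at every critical value, for infinitely many sample sizes, in exactly three situations: two truncated exponential laws, two normal laws truncated on the same side (limit cases included in both), and the normal against the uniform. The corresponding statistics are the mean/max ratio of the excesses, their coefficient of variation and the studentized range. For every other pair in the class, the test is inadmissible at some critical values for each large sample size, and no continuous plug-in statistic is optimal for all large sample sizes. Consequences for Generalized Pareto tails and for the detection of a seismic cut-off are given.
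\end{abstract}

\section{Introduction}

Extreme Value Theory describes the tail of a distribution only up to location and scale. Choosing between two models for a tail therefore amounts to testing one location-scale family against another. Two elementary statistics have proved useful for this purpose: the ratio between the mean and the maximum of the excesses \cite{NPF,RS}, and their coefficient of variation \cite{CPa}. It is natural to ask what singles them out, and whether other tail models have equally simple optimal statistics.\\

There are two general ways to test separate families. Cox's maximum likelihood ratio test \cite{Cox} maximizes the likelihood within each family, whereas the most powerful invariant test integrates it \cite{HS}. The two agree for the normal, uniform and exponential laws, whose invariant tests were obtained by Uthoff \cite{U70}. Rochet and Serra \cite{RS} showed that, for uniform against exponential excesses, both reduce to the mean/max statistic, and built a method of tail classification on it. Del Castillo and Puig \cite{CPu} proved that the likelihood ratio test of exponentiality against singly truncated normal laws is uniformly most powerful unbiased and depends on the coefficient of variation. For the normal against the Laplace law, the two tests are asymptotically equivalent \cite{U73}.\\

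Lehmann \cite{Leh} stressed that, in invariant problems of this kind, the likelihood ratio test is improvable unless it coincides with the integrated one. He remarked that this happens ``only in special cases'' and asked for a systematic study of likelihood ratio tests in finite samples. To our knowledge, these special cases have not been determined.\\

In this paper, we determine them for location-scale families generated by densities of the analytic form \eqref{shape} below. This class contains the normal, Student, logistic and Gumbel laws, the bounded gamma, beta and Generalized Pareto densities, and all their truncations. Optimality is required at every critical value, for infinitely many sample sizes. The mean/max statistic, the coefficient of variation and the studentized range turn out to be the only statistics that occur. The answer is unchanged if Cox's statistic is replaced by any continuous plug-in statistic that is optimal for all large sample sizes.\\

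The main work is to prove that the list is complete. We compare the two tests by Laplace's method, an idea related to the characterization of exact saddlepoint approximations \cite{Dan,BJ}. We then show that the log-densities generate finite-dimensional spaces, which forces them to be polynomials, as in the theory of sufficiency for location and scale \cite{Fer}. The remaining polynomial models are eliminated by an algebraic argument.\\

The main theorem is stated in Section \ref{sec:test}, where the optimality of the three tests is verified. The converse is proved in Section \ref{sec:classif}, and applications are given in Section \ref{sec:appli}. The Laplace approximation and the study of the resulting functional equation are in the Appendix.

\section{Tests to distinguish between two shapes}\label{sec:test}

We call \emph{shape} a probability density $f$, supported on a closed interval $J$ with endpoints $-\infty\le\alpha<\beta\le\infty$, of the form
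\begin{equation}\label{shape}
f(z)=(z-\alpha)^{\nu}(\beta-z)^{\nu'}e^{\psi(z)},\qquad z\in J.
\end{equation}
Here $\nu,\nu'\ge0$, the factor of an infinite endpoint is omitted, $\psi$ is real-analytic on a neighborhood of $J$, and $f(z)=O(|z|^{-1-\varepsilon})$ for some $\varepsilon>0$. We write $\ell=\log f$. Two shapes have the same \emph{type} if they differ by an increasing affine change of variable.

Let $f_0,f_1$ be shapes of different types, with a common $\varepsilon$. Let $X_1,\dots,X_n$ be an iid sample, with $n\ge3$ and $n>1+1/\varepsilon$. We test $\mathcal H_0$ against $\mathcal H_1$, where
$$\mathcal H_j:\ \text{the $X_i$'s have density $b f_j(a+bx)$ for some $a\in\R$, $b>0$.}$$
With $\mathcal L_j(a,b;x)=\prod_i bf_j(a+bx_i)$, set
$$M_j=\sup_{a,b}\mathcal L_j,\qquad I_j=\iint\mathcal L_j\,\frac{da\,db}{b^2},\qquad C_n=\frac{M_1}{M_0},\qquad B_n=\frac{I_1}{I_0}.$$
If the $x_i$ are distinct, all but at most one of the numbers $|a+bx_i|$ exceed a fixed multiple of $b$. Hence, locally uniformly in $x$,
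\begin{equation}\label{dom}
\mathcal L_j(a,b;x)\le \text{const}\cdot b^n(1+|a|+b)^{-(n-1)(1+\varepsilon)}.
\end{equation}
It follows that $M_j$ and $I_j$ are positive, finite and continuous on samples without ties.

The statistic $C_n$ is Cox's statistic. The statistic $B_n$ is the likelihood ratio of the maximal invariant under increasing affine maps \cite[Section II.2.2]{HS}. We say that an invariant statistic $S$ is \emph{optimal} at size $n$ if, for every $c$, the test that rejects when $S>c$ is most powerful among invariant tests of the same level. For a continuous $S$, the Neyman--Pearson lemma shows that this is equivalent to
\begin{equation}\label{order}
S(x)<S(x')\ \Longrightarrow\ B_n(x)\le B_n(x').
\end{equation}

A \emph{plug-in statistic} is a fixed invariant functional of the empirical distribution which, for each $n\ge3$, is continuous on non-constant samples and is not constant on any open set. With $s_n^2=\frac1n\sum(X_i-\overline X_n)^2$, three examples are
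$$\tau_n=\frac{\overline X_n-X_{(1)}}{X_{(n)}-X_{(1)}},\qquad \mathrm{cv}_n=\frac{s_n}{\overline X_n-X_{(1)}},\qquad \mathrm{sr}_n=\frac{X_{(n)}-X_{(1)}}{s_n}.$$
Up to the factor $(n-1)/n$, $\tau_n$ is the mean/max statistic of the excesses over $X_{(1)}$.

\begin{theorem}\label{main}
For two shapes $f_0,f_1$ of different types, the following are equivalent.
\begin{enumerate}
\item[(i)] $C_n$ is optimal for infinitely many $n$.
\item[(ii)] $C_n$ is optimal for every $n$.
\item[(iii)] Some plug-in statistic is optimal for all large $n$.
\item[(iv)] One of the following holds.
\begin{enumerate}
\item[(a)] $\ell_0$ and $\ell_1$ are polynomials of degree at most one on their supports.
\item[(b)] $\ell_0$ and $\ell_1$ are polynomials of degree at most two on their supports, which are both unbounded above or both unbounded below.
\item[(c)] One shape is normal and the other is uniform.
\end{enumerate}
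\end{enumerate}
The statistics $B_n$ and $C_n$ are then monotone functions of $\tau_n$ in case (a), of $\mathrm{cv}_n$ for the sample or its reflection in case (b), and of $\mathrm{sr}_n$ in case (c).
\end{theorem}

\noindent\textit{Proof.} Clearly (ii) implies (i). That (i) implies (iv) is proved in Section \ref{sec:classif}.

\smallskip
\emph{(iv) implies (ii) and (iii).} By \eqref{order}, it suffices to show that $B_n$ and $C_n$ are monotone in the same direction in the stated statistic. In case (c), they are constant multiples of $\mathrm{sr}_n^{\pm(n-1)}$ and $\mathrm{sr}_n^{\pm n}$.

For the other cases we use total positivity \cite{Kar}. Let $H(w,t)>0$ be such that $H(w,t')/H(w,t)$ is nondecreasing in $w$ whenever $t<t'$. Let $N_\kappa(t)$ be either the integral or the supremum over $w$ of $e^{-n\kappa w}H(w,t)$. Then
\begin{equation}\label{tp}
N_{\kappa'}(t')N_\kappa(t)\le N_{\kappa'}(t)N_\kappa(t')\qquad\text{for }\kappa<\kappa',\ t<t'.
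\end{equation}
For integrals this is the usual composition formula. For suprema, note that the product $e^{-n\kappa'w}H(w,t')e^{-n\kappa w'}H(w',t)$ does not decrease if we exchange $t,t'$ when $w\le w'$, or $\kappa,\kappa'$ when $w>w'$.

In case (a), the types are $e^{-\kappa z}$ on $[0,1]$ with $\kappa\in\R$, the exponential ($\kappa=+\infty$) and its reflection ($\kappa=-\infty$). Take $X_{(1)}=0$, $X_{(n)}=1$, $t=\tau_n$ and $w=a+bt$. For finite $\kappa$, the likelihood is positive when
$$b\le G(w,t):=\min\Big\{\frac wt,\frac{1-w}{1-t}\Big\}.$$
So $I$ and $M$ are proportional to functions $N_\kappa$, with $H=G^{n-1}$ and $H=G^n$ respectively, and \eqref{tp} applies. For the exponential, $I\propto t^{1-n}$ and $M\propto t^{-n}$. Since $tG(w,t)$ is nondecreasing in $t$, \eqref{tp} extends to $\kappa'=+\infty$, and by reflection to $\kappa=-\infty$.

In case (b), up to reflection, the types are $e^{-\kappa z-z^2/2}$ on $[0,\infty)$, the exponential ($\kappa=+\infty$) and the normal ($\kappa=-\infty$). Take $X_{(1)}=0$, $s_n=1$, $t=1/\mathrm{cv}_n$ and $w=a+bt$. Now $H=e^{-nw^2/2}G(w/t)$, where
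$$G(s)=\int_0^s b^{n-2}e^{-nb^2/2}db\quad\text{for }I,\qquad G(s)=\max_{b\le s}b^ne^{-nb^2/2}\quad\text{for }M.$$
In both cases $\log G$ is concave in $\log s$, so \eqref{tp} applies. It extends to the normal because $G$ is nondecreasing, and to the exponential because $G(s)/s^{n-1}$, respectively $G(s)/s^n$, is nonincreasing.

\smallskip
\emph{(iii) implies (i).} Let $S$ be the statistic, fix a large $n$, and let $x^{(k)}$ consist of $k$ copies of a sample $x$ without ties. By \eqref{dom}, $B_{kn}$ is continuous at $x^{(k)}$. So $S(x)<S(x')$ implies $B_{kn}(x^{(k)})\le B_{kn}(x'^{(k)})$. As $k\to\infty$,
$$I_j(x^{(k)})^{1/k}=\Big(\iint\mathcal L_j(a,b;x)^k\,b^{-2}da\,db\Big)^{1/k}\longrightarrow M_j(x).$$
Thus $S(x)<S(x')$ implies $C_n(x)\le C_n(x')$. Suppose now that $C_n(x)<C_n(x')$. After an arbitrarily small perturbation we have $S(x)\ne S(x')$, hence $S(x)<S(x')$, hence $B_n(x)\le B_n(x')$. By continuity, $C_n$ satisfies \eqref{order}. \qed

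\section{Classification of the optimal pairs}\label{sec:classif}

The ratio $I_j/M_j$ measures the width of the likelihood around its maximum. If Cox's test is optimal, the ratio of the two widths must be determined by $C_n$. We study this constraint on large samples whose two extremes move independently of the other points.

A \emph{frame} is a triple $\xi=(P,L,R)$, where $P$ is a probability with a continuous positive density on $K=[-1,1]$, and $L<-1$, $R>1$. Densities carry the uniform norm. We write $P(h)=\int h\,dP$, and $P\perp V$ if $P$ vanishes on the space $V$. For a shape $f$ and $\theta(x)=a+bx$, put
$$y=\ell\circ\theta,\qquad g=\log b+y,\qquad \sigma^c=1+(x-c)y'.$$
In the coordinates $u=\theta(L)$, $v=\theta(R)$, we have $\partial_ug=-\sigma^R/(v-u)$ and $\partial_vg=\sigma^L/(v-u)$. Define
$$\Phi(\xi)=\max\{P(g):\alpha\le u<v\le\beta\}.$$

At a maximizer, $L$ is \emph{active} if $u=\alpha$, and $R$ is active if $v=\beta$. The frame is \emph{regular} if the maximizer is unique, the derivatives in the active coordinates are nonzero, and the Hessian in the $r$ free coordinates is negative definite. Regular frames form an open set, on which the active endpoints are locally constant and the maximizer is smooth. The maximizer is locally determined by its active constraints and by $P\perp T$, where the space $T$ of scores and a positive number $Q$ are defined as follows.
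\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
active endpoints & $r$ & $T$ & $Q$\\ \hline
none & $2$ & $\spn(y',1+xy')$ & $P(y'')P(x^2y''-1)-P(xy'')^2$\\
one, $c\in\{L,R\}$ & $1$ & $\R\sigma^c$ & $-P(y')^2\,P\big((x-c)(\sigma^c)'\big)$\\
both & $0$ & $\{0\}$ & $P(\sigma^L)^2P(\sigma^R)^2/(R-L)^2$\\ \hline
\end{tabular}
\end{center}
If only $L$ is active, then $P(y')<0$. If both are, then $P(\sigma^L)$ and $P(\sigma^R)$ are positive. A subscript $j$ will refer to $f_j$ at its maximizer. The next two lemmas are proved in Appendix \ref{app:lap}.

\begin{lemma}\label{base}
There is a frame $\xi_*$, regular for $f_0$ and $f_1$, at which $g_1-g_0$ is not constant and each shape whose support is not $\R$ has an active endpoint.
\end{lemma}

\begin{lemma}\label{laplace}
Let $\xi$ be regular for $f$. Let $x^n$ consist of $L$, $R$ and $n-2$ distinct points of $K$ whose empirical law converges weakly to $P$. Then
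$$n^{-1}\log M(x^n)\to\Phi(\xi),\qquad n^{2-r/2}\,I(x^n)/M(x^n)\to c\,Q(\xi)^{-1/2},$$
where $c>0$ depends only on $f$ and on which endpoints are active.
\end{lemma}

Set $\Lambda=\Phi_1-\Phi_0$ and $U=Q_1/Q_0$.

\begin{proposition}\label{key}
If (i) holds, there is a smooth function $\varphi$ such that, near $\xi_*$,
\begin{equation}\label{fe}
U=\varphi(\Lambda).
\end{equation}
\end{proposition}

\noindent\textit{Proof.} The derivative of $\Lambda$ with respect to $P$ is integration against $g_1-g_0$, so it is nonzero near $\xi_*$. It is therefore enough to show that $U(\xi)=U(\xi')$ for nearby frames with $\Lambda(\xi)=\Lambda(\xi')$.

By varying the measure in $\xi'$, choose a segment $\xi'_s$ with $\xi'_0=\xi'$ along which $\Lambda$ strictly increases. Build samples $x^n$ and $x'^n(s)$ as in Lemma \ref{laplace} from equally spaced quantiles. By the first limit of that lemma and the intermediate value theorem, there are $s_n\to0$ with
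$$C_n(x'^n(s_n))=(1+1/n)\,C_n(x^n).$$
For infinitely many $n$, \eqref{order} then gives
$$\frac{B_n}{C_n}(x^n)\le(1+1/n)\,\frac{B_n}{C_n}(x'^n(s_n)).$$
The second limit yields $U(\xi)\ge U(\xi')$, and the roles of $\xi$ and $\xi'$ can be exchanged. \qed\\

Equation \eqref{fe} is solved in Appendix \ref{app:fe}, with the following result.

\begin{proposition}\label{local}
If \eqref{fe} holds near $\xi_*$, then either the pair is of kind (a) or (c), or, up to a reflection, $\ell_0$ and $\ell_1$ are polynomials of degree at most two and $R$ is inactive for both.
\end{proposition}

\noindent\textit{Proof that (i) implies (iv).} It remains to show that $\beta_0=\beta_1=\infty$ in the last case of Proposition \ref{local}. Translate so that $L=0$. The likelihoods of a sample with minimum zero depend only on its first two moments $m_1,m_2$ and on its maximum $R$.

Let $n$ be large and such that $C_n$ is optimal. For samples near the $x^n$ associated with $\xi_*$, the triple $(m_1,m_2,R)$ fills an open set and is that of a frame near $\xi_*$. There $C_n=e^{n\Lambda}$ has a nonzero gradient and does not depend on $R$. By \eqref{order} and continuity, $B_n$ is constant on the level sets of $C_n$ in this open set. So $B_n$ does not depend on $R$ there.

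If exactly one $\beta_j$ is finite, then $I_j$ strictly decreases with $R$ while $I_{1-j}$ does not depend on $R$, a contradiction. If both are finite, then $L$ is active for both shapes, so both supports are bounded. In that case $B_n=F(m_1/R,m_2/R^2)$, where $F$ is a ratio of two positive analytic functions on $\R^2$. By analytic continuation, $F(sm_1,s^2m_2)$ does not depend on $s$. Letting $s\to0$ shows that $F$ is constant. This holds for infinitely many $n$, so $\Lambda=\lim n^{-1}\log B_n(x^n)$ is constant near $\xi_*$, again a contradiction. \qed

\section{Applications}\label{sec:appli}

\subsection{Generalized Pareto distributions}

The Generalized Pareto density $(1-kz)^{1/k-1}$ is a shape for every tail index $k\le1$. For $k>1$ the likelihood is unbounded and Cox's statistic is not defined. The log-density is a polynomial only for $k=0$ and $k=1$.

Hence, for two distinct indices $k_0,k_1\le1$ with unknown threshold and scale, the conditions of Theorem \ref{main} hold if and only if $\{k_0,k_1\}=\{0,1\}$. The exponential and uniform pair studied in \cite{RS} is thus the only such pair that has an optimal Cox test, or an optimal plug-in statistic, for all large $n$.

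\subsection{Detection of a seismic cut-off}

Under the Gutenberg--Richter law, magnitudes above a threshold $M_{\min}$ are exponential with some rate $\lambda$. A cut-off at $M_{\max}$ gives the shape $e^{-\kappa z}$ on $[0,1]$, with $\kappa=\lambda(M_{\max}-M_{\min})$. By \eqref{tp}, this family has a monotone invariant likelihood ratio in $\tau_n$.

Consequently, the test that rejects for large values of $\tau_n$, computed from the magnitudes, is uniformly most powerful invariant for the absence of a cut-off against all cut-offs. Neither $\lambda$, $M_{\min}$ nor $M_{\max}$ needs to be known, and the critical values follow from the exact distribution given in \cite{RS}.

\subsection{Classical tests of fit}

An invariant test has constant level on $\mathcal H_0$ and constant power on $\mathcal H_1$. If \eqref{order} fails for $C_n$ at two samples $x,x'$, then Cox's test is inadmissible at every critical value strictly between $C_n(x)$ and $C_n(x')$. Outside the list (a)--(c), such an interval exists for every large $n$. This covers the normal against the Cauchy, Student or logistic laws and, after taking logarithms, the lognormal against the Weibull law.

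Theorem \ref{main} concerns exact optimality and does not measure the loss of power. It also does not cover non-analytic densities, or families in which the location is known.

\appendix

\section{Regular frames and the Laplace approximation}\label{app:lap}

\subsection{Proof of Lemma \ref{laplace}}

Let $P_n$ be the empirical law of the inner points, so that
$$\mathcal L=b^2f(u)f(v)\,e^{(n-2)P_n(g)}.$$
Since $P$ has no atom, short intervals have uniformly small $P_n$-mass for large $n$. The tail bound on $f$ then gives
$$P_n(g)\le\text{const}+\min\{\log b,-\delta\log b\}$$
for some $\delta>0$. Moreover $P_n(g)\to-\infty$ as $|a|\to\infty$, uniformly in $n$ and for $b$ in a compact set. The same bounds hold for $P$, which shows that $\Phi$ is attained and continuous.

On compact sets, $P_n(g)$ converges to $P(g)$ with all derivatives. Outside a neighborhood of the maximizer, therefore, $P_n(g)\le\Phi-\delta'$ for some $\delta'>0$. This region contributes $O(e^{n(\Phi-\delta')})$ to both $I$ and $M$, because $\iint f(u)f(v)\,da\,db<\infty$ and $b^2e^{2P_n(g)/\delta}$ is bounded.

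Inside the neighborhood, $P_n(g)$ has a unique maximizer, with the same active endpoints. Away from it, $P_n(g)$ decreases at least linearly in the active coordinates and quadratically in the free ones. Rescale the former by $n$ and the latter by $\sqrt n$, and apply dominated convergence. In the ratio $I/M$, the free coordinates contribute $(2\pi/n)^{r/2}|\det\text{Hessian}|^{-1/2}$. An active coordinate, with exponent $\nu$ and a derivative of absolute value $\mu$, contributes
$$\int_0^\infty s^\nu e^{-n\mu s}ds\Big/\sup_{s>0}s^\nu e^{-n\mu s}=\frac{c_\nu}{n\mu}.$$
Finally, $b^{-2}da\,db=(R-L)(v-u)^{-2}du\,dv$ and $\sigma^L-\sigma^R=(R-L)y'$. Multiplying the factors and using $P\perp T$ gives the three expressions for $Q$. \qed

\subsection{Proof of Lemma \ref{base}}

Call a frame \emph{far} if $|L|,R>D$, where $D\ge2$ is a large constant.

\smallskip
\emph{Active endpoints.} At a maximizer with no active endpoint, $P(1+xy')=0$, so $|y'|\ge1$ somewhere on $K$. If $J$ is bounded, then $|\ell'(z)|\le \text{const}/\operatorname{dist}(z,\partial J)$, and this distance is at least $b(D-1)$ on $\theta(K)$. So $|y'|<1$ on $K$ when $D$ is large.

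If $J=[0,\infty)$, the same bound applies provided $\theta(K)$ stays bounded. For $z=\theta(x)$ with $x\in K$, we have $g(x)\le\log(zf(z))-\log(|L|-1)$. On the other hand, the choice $\theta(x)=(x-L)/|L|$ gives $\Phi\ge-\log|L|-\text{const}$. As $zf(z)\to0$ at infinity, some point of $\theta(K)$ is bounded at a maximizer. The other points exceed it by a factor of at most $3$. So at a far frame every maximizer has an active endpoint, unless $J=\R$.

For bounded $J$ we also have $y'\ge-\text{const}/(R-x)$. If $R/|L|$ is large enough, this gives $\sigma^L>0$ on $K$, and $R$ is active.

\smallskip
\emph{Regular frames are dense among far frames.} If $\sigma^L$ and $\sigma^R$ are linearly dependent for some $\theta$, then $1/f$ is affine on a bounded support. Both functions are then always positive, and every frame is regular with two active endpoints.

Otherwise the gradient of $P(g)$ is, at each $\theta$, a surjective linear function of the unnormalized density of $P$. We use the parametric transversality theorem \cite[Theorem 19.1]{AR}: if $0$ is a regular value of a smooth family of maps between finite-dimensional manifolds, indexed by an open subset of a separable Banach space, then it is a regular value of a residual set of members of the family. Thus, for generic $P$, every critical point on every face of the constraint set is nondegenerate and has nonzero derivatives in the active coordinates. The maximizers are then finite in number.

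Two distinct maximizers have distinct functions $g$. Indeed, equal functions have equal scores, hence the same active endpoints. If none is active, then $J=\R$ and the two densities $e^g$ agree on $\R$, so the parameters agree. If $L$, say, is active, letting $x\downarrow L$ shows that the values of $b^{1+\nu}$ agree. The competing local maxima therefore have different derivatives with respect to the density, and a small perturbation leaves only one maximizer.

\smallskip
\emph{Non-constancy.} Suppose that $g_1-g_0$ is constant at every far frame that is regular for both shapes. The two shapes then have the same scores and the same active endpoints at these frames. If both supports are $\R$, the types agree by analyticity, which is excluded.

Otherwise, up to a reflection, $L$ is active at one of these frames. After affine changes, $\alpha_0=\alpha_1=0$, $f_1=cf_0$ on the intersection of the supports, and $\Lambda=\log c$ at that frame. Since the types differ, we may assume $\beta_0<\beta_1$.

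Any other such frame with $L$ active gives the same value of $\Lambda$. If not, $f_1(\lambda z)/f_1(z)$ would be constant near zero for some $\lambda\ne1$, and both shapes would be of the type $z^\nu$. Likewise, the frames with $R$ active give at most one value. As $\Lambda$ is continuous and the far frames form a connected set, $\Lambda\equiv\log c$ on this set.

Now take a regular far frame at which $R$ is active for $f_0$. The maximizer for $f_0$ is feasible for $f_1$, where it attains $\Phi_0+\log c=\Phi_1$. It is thus the maximizer for $f_1$, and $R$ is not active for $f_1$ because $\beta_0<\beta_1$. This contradicts the equality of the active endpoints. \qed

\section{Solution of the functional equation}\label{app:fe}

We prove Proposition \ref{local}. We are free to exchange the shapes, to reflect both, to make increasing affine changes of variables, and to replace $\xi_*$ by a nearby frame. An endpoint is \emph{common} if it is active for both shapes. We denote by $\Pi_d$ the polynomials of degree at most $d$.

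Linear relations on $K$ extend to $(L,R)$ by analyticity. We also use repeatedly the following fact. Let $V$ be finite-dimensional. If $P(h)$ is constant on a nonempty open subset of $\{P:P\perp V\}$, then $h\in V+\Pi_0$, and $h\in V$ if the constant is zero.

\subsection{Preliminary results}

Choose the variable $x$ so that the maximizer for $f_0$ at $\xi_*$ is the identity, and write $z=\gamma(x)=a+bx$ for the parameter of $f_1$. Let $\X$ be the set of pairs $(\gamma,P)$, close to the one given by $\xi_*$, such that $P\perp T_0+T_1$ and $\gamma$ sends each common endpoint to the corresponding endpoint of $f_1$. Here $T_0$ is taken at the identity and $T_1$ at $\gamma$.

Each such pair comes from a nearby frame whose maximizers are the identity and $\gamma$: an endpoint that is active for $f_1$ alone is placed at $\gamma^{-1}(\alpha_1)$ or $\gamma^{-1}(\beta_1)$. Thus \eqref{fe} holds on $\X$, with
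$$\Lambda=\log b+A,\qquad A=P(\ell_1\circ\gamma-\ell_0).$$
If $T_0\cap T_1=\{0\}$, the sum $T_0+T_1+\Pi_0$ is direct, and every nearby $\gamma$ that respects the common endpoints occurs in $\X$.

Let $Z_0$ be spanned by $1$, $\ell_0$, $T_0$ and the functions integrated in $Q_0$. Put $Z(\gamma)=Z_0+T_1+\R g_1$.

\begin{lemma}\label{orbit}
On $\X$, the functions integrated in $Q_1$ belong to $Z(\gamma)$. Moreover, let $\gamma_t$ be a smooth curve of maps occurring in $\X$. If $f_1$ has an active endpoint, assume that the $\gamma_t$ differ by dilations about one such endpoint. Then the functions $g_1$ associated with $\gamma_t$ span a finite-dimensional space for $t$ in some subinterval.
\end{lemma}

\noindent\textit{Proof.} Perturb $P$ in a direction orthogonal to $Z(\gamma)$. The pair stays in $\X$, and $\Lambda$ and $Q_0$ do not change. By \eqref{fe}, neither does $Q_1$. A nonzero product of affine functions is constant along a line only if each factor is. The same holds for the entries of a definite symmetric $2\times2$ matrix with constant determinant. This proves the first claim.

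It follows that the $t$-derivatives of $g_1$ and of the generators of $T_1$ belong to $Z(\gamma_t)$. Hence $Z(\gamma_t)$ is constant on an interval where its dimension is maximal. \qed

\begin{lemma}\label{contract}
Let $h$ be analytic, and suppose that the functions $h\circ\gamma_i$ span a finite-dimensional space, for affine maps $\gamma_i$ with infinitely many positive slopes $b_i$. Assume that $h$ is analytic on $\R$, or that these functions are considered near a point $x_0$ which every $\gamma_i$ sends to the same point $z_0$ of analyticity of $h$. Then $h$ is a polynomial.
\end{lemma}

\noindent\textit{Proof.} Take a relation $\sum c_i\,h\circ\gamma_i=0$ with distinct slopes and nonzero coefficients. In the second case, $h^{(k)}(z_0)\sum c_ib_i^k=0$, and the sum is nonzero for large $k$.

In the first case, isolating the largest slope gives $h=\sum\tilde c_i\,h\circ\tilde\gamma_i$ with slopes $\tilde b_i<1$. These maps send a large compact interval into itself. On this interval,
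$$\sup|h^{(k)}|\le\Big(\sum|\tilde c_i|\tilde b_i^k\Big)\sup|h^{(k)}|,$$
so $h^{(k)}=0$ for large $k$. \qed\\

When an active endpoint of $f_j$ is placed at $z=0$, we write $\sigma_j(z)=1+z\ell_j'(z)$. This function is analytic at zero. Under dilations about the endpoint, $\sigma_1\circ\gamma$ is the derivative of $g_1$ with respect to $\log b$. The two lemmas, applied in both orders of the shapes, give the following.
\begin{equation}\label{poly}
\parbox{0.85\textwidth}{If $T_0\cap T_1=\{0\}$ and at most one endpoint is common, then $\ell_j$ is a polynomial when $r_j=2$, and $\sigma_j$ is a polynomial otherwise.}
\end{equation}
Here the endpoint placed at zero is the common one, if there is one.

When $\ell_0,\ell_1$ are polynomials, of degrees $d_0,d_1$, we replace $P$ by its restriction $m$ to $\Pi_{\max(d_0,d_1)}$. Then $\X$ is open in a real algebraic set, and $A$ and $U$ are rational. A change of variable in the table gives
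\begin{equation}\label{bsq}
Q_1=b^2\widetilde Q,
\end{equation}
where $\widetilde Q$ is a fixed polynomial in numbers $m(h\circ\gamma)$, with fixed polynomials $h$.

If $T_0\cap T_1=\{0\}$, let $\X_\C$ be the set of complex solutions $(\gamma,m)$ of the same equations, with $b\ne0$ and $m(1)=1$, for which $T_0+T_1+\Pi_0$ is direct. It is an affine bundle over a Zariski open set of maps $\gamma$. Hence $\X_\C$ and its fibers over $b$ are irreducible, and $\X$ is Zariski dense in $\X_\C$.

\begin{lemma}\label{residue}
Suppose that $\ell_0,\ell_1$ are polynomials, that $\X$ is a manifold on which $db\ne0$, and that $U$ is not locally constant. Then $A$ and $U$ depend only on $b$ on some open part of $\X$. If $T_0\cap T_1=\{0\}$, they are rational functions of $b$ on $\X_\C$.
\end{lemma}

\noindent\textit{Proof.} Where $dU\ne0$, \eqref{fe} shows that $\Lambda$ is locally constant on the level sets of $U$. These sets are algebraic, so their nearby points are joined by piecewise algebraic arcs. On such an arc, $db/b=-dA$, and this identity extends to the compact Riemann surface of the arc. The exact differential $dA$ has no residue. So $b$ has neither zeros nor poles, and it is constant on the arc.

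Thus $db\wedge dU=0$, and then $db\wedge dA=0$. The last claim follows by irreducibility. \qed

\subsection{The case of two common endpoints}

Take both supports equal to $[L,R]=[0,1]$. Then $\gamma$ is the identity and $P$ is unconstrained. Put
$$F_j=1+x\ell_j',\qquad G_j=1+(x-1)\ell_j',\qquad h=\ell_1-\ell_0,\qquad H=\spn(1,h).$$
The function $h$ is not constant, and
\begin{equation}\label{FG}
(1-x)F_j+xG_j=1.
\end{equation}
By \eqref{fe}, $P(F_1)P(G_1)/(P(F_0)P(G_0))$ depends only on $P(h)$. Cancel the proportional factors between numerator and denominator. By unique factorization, each remaining factor depends only on $P(h)$, so the corresponding function is in $H$.

We claim that all four functions are in $H$. Up to a reflection, there are four possibilities to examine when a cancellation occurs. The constants $\rho,\rho'$ below are positive.

\begin{itemize}
\item $F_0=\rho F_1$ and $G_0=\rho'G_1$. The behavior at $0$ and $1$ gives $1-\rho=(\rho-\rho')\nu_1$ and $1-\rho'=(\rho'-\rho)\nu_1'$. So $(\rho-\rho')(1+\nu_1+\nu_1')=0$, whence $\rho=1$ and $h'=0$. This is excluded.

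\item $F_0=\rho F_1$ and $G_0,G_1\in H$. Then $(x-1)h'\in H$, so $h$ is analytic at zero, and $(1-\rho)F_1=xh'$ vanishes there. As $F_1(0)=1+\nu_1$, we again get $\rho=1$ and $h'=0$.

\item $G_0=\rho F_1$ and $F_0=\rho'G_1$. By \eqref{FG}, $(1-x)F_1+xG_1=1$ and $\rho xF_1+\rho'(1-x)G_1=1$. The determinant of this system vanishes at a point of $(0,1)$. The two rows must coincide there, so $\rho\rho'=1$. Subtracting the equations gives $G_1=\rho F_1=G_0$, that is, $h'=0$.

\item $G_0=\rho F_1$, $G_1=p+qh$ and $F_0=\tilde p+\tilde qh$, with constant coefficients. Then \eqref{FG} gives
$$\rho x(1-xG_1)=(1-x)\big(1-(1-x)F_0\big),\qquad x(1-x)h'=1-xG_1-(1-x)F_0.$$
If $q=\tilde q=0$, the first identity gives $p=\tilde p=1$ and the second gives $h'=0$. Otherwise, the first says that $(\rho qx^2-\tilde q(1-x)^2)h\in\Pi_2$, so $h$ is rational. The second allows poles only at $0$ and $1$, where $h$ grows at most logarithmically. So $h$ is a polynomial, and the first identity forces its degree to be one. Then
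$$F_1=\frac{1-xG_1}{1-x}=\frac{1-(1-x)F_0}{\rho x}$$
has no pole. Hence $F_1$ and $G_0$ belong to $\Pi_1=H$.
\end{itemize}

The claim follows, and it implies that $\ell_j'$ and $x\ell_j'$ belong to $H$. In particular, $h'$ and $xh'$ form a basis of $H$. So $1=ph'$ and $h=qh'$ for some $p,q\in\Pi_1$. The rational function $h=q/p$ has derivative $1/p$, which forces $p$ to be constant. Thus $H=\Pi_1$ and both $\ell_j'$ are constant. The pair is of kind (a).

\subsection{The case of one common endpoint}

Take $L=\alpha_0=\alpha_1=0$, so that $\gamma(x)=bx$, and assume that $R$ is inactive for $f_0$. Then $T_0=\R\sigma_0$, and $\sigma_0$ is not constant because $P(\sigma_0)=0$. Let $\kappa=1/\beta_1$ if $R$ is active for $f_1$, and $\kappa=0$ otherwise. The number $Q_j$ contains the square of
$$c_0=P(y_0')<0,\qquad\text{respectively}\qquad c_1=P\big(y_1'-\kappa b\,\sigma_1(bx)\big)<0.$$

\emph{Reduction to polynomials.} The function $1/x$ is not a combination of $\log x$ and of functions analytic at zero. So we can change $P(1/x)$ by a small $\delta$ while keeping fixed the integrals of $\log x$ and of any finite list of such functions. This can be done within $\X$ without changing $\Lambda$ or the other factors of $Q_0,Q_1$, and it adds $\nu_j\delta$ to $c_j$. By \eqref{fe},
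\begin{equation}\label{nu}
\nu_0c_1=\nu_1c_0\quad\text{on }\X.
\end{equation}

If $T_1=T_0$, then $\kappa=0$ and $\sigma_1(bx)=\rho\sigma_0(x)$. This gives
$$\nu_0y_1'-\nu_1y_0'=(\rho-1)(\nu_0/x-y_0').$$
The last factor has a positive mean, so \eqref{nu} forces $\rho=1$. Then $g_1-g_0$ is constant, which is excluded. Hence $T_0\cap T_1=\{0\}$, and $\sigma_0,\sigma_1$ are polynomials by \eqref{poly}.

By \eqref{nu}, $\nu_0$ and $\nu_1$ vanish together. Suppose that they are positive. For $b$ in an interval, \eqref{nu} shows that
$$\nu_0\frac{\sigma_1(bx)-\sigma_1(0)}x-\nu_0\kappa b\,\sigma_1(bx)-\nu_1\frac{\sigma_0(x)-\sigma_0(0)}x\ \in\ T_0+T_1.$$
This linear dependence is a polynomial condition on $b$, so it persists at $b=0$. If $R$ is active, we find that $(\sigma_0-\sigma_0(0))/x$ and $\sigma_0$ are dependent, which their degrees forbid. If $R$ is inactive, these two functions and $1$ are dependent, so $\sigma_0\in\Pi_1$. By symmetry $\sigma_1\in\Pi_1$, and then $1\in T_0+T_1$, which is impossible. Thus $\nu_0=\nu_1=0$, and $\ell_j=\sum_k\ell_{jk}z^k$ is a polynomial.

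\smallskip
\emph{Suppose that $R$ is active for $f_1$.} Then $b$ and $m\perp\sigma_0$ vary independently. By \eqref{bsq}, $U$ is not constant, so Lemma \ref{residue} applies. Since $A$ depends only on $b$, we have $\ell_1(bx)-\ell_0(x)\in\spn(1,x\ell_0')$ for all $b$. Taking $b=0$, and then a general $b$, shows that both $\ell_j$ lie in $\spn(1,x^k)$ for a single $k\ge1$.

Now $m(x^k)$ is fixed, so the factors of $Q_0,Q_1$ other than $c_0,c_1$ depend only on $b$. Therefore so does
$$\frac{c_1}{c_0}=\frac{\ell_{1k}b^k}{\ell_{0k}}-\frac{\kappa b\,m(\sigma_1(bx))}{k\ell_{0k}\,m(x^{k-1})}.$$
As $m(\sigma_1(bx))>0$, the moment $m(x^{k-1})$ is constant. Hence $k=1$, and the pair is of kind (a).

\smallskip
\emph{Suppose that $R$ is inactive for both.} Let $\mathcal E$ be the set of positive exponents that occur in $\ell_0$ or $\ell_1$. Since $T_0+T_1+\Pi_0$ has dimension three, $|\mathcal E|\ge2$.

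Assume first that $U$ is constant. The identity $Q_1=UQ_0$ is homogeneous of degree three in $m$. So it holds for all $m\perp T_0+T_1$ and all but finitely many $b$. Let $e<d_1$ be the degree of the nonzero polynomial $z\sigma_1'-d_1\sigma_1$. Dividing by $b^{2d_1+e}$ and letting $b\to\infty$ gives
$$m(x^{d_1-1})^2\,m(x^e)=0\qquad\text{for all }m\perp\spn(\sigma_0,x^{d_1}).$$
So one of these two monomials belongs to $\spn(\sigma_0,x^{d_1})$. As $\sigma_0(0)=1$, that monomial is $1$, and $\sigma_0\in\spn(1,x^{d_1})$. The same holds with the shapes exchanged, so $|\mathcal E|=1$, a contradiction.

Lemma \ref{residue} thus applies, and $y_1-y_0\in T_0+T_1+\Pi_0$. For $b$ in an interval, there are numbers $p(b),q(b)$ with
$$(1-kp)\,\ell_{1k}b^k=(1-kq)\,\ell_{0k},\qquad k\in\mathcal E.$$
If an exponent occurs in $\ell_0$ only, then $q$ is its inverse, so there is only one such exponent. Each exponent $k$ of $\ell_1$ then gives $p=1/k+\text{const}\cdot b^{-k}$, which can hold for only one $k$. So $|\mathcal E|=2$, and likewise if an exponent occurs in $\ell_1$ only.

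Otherwise, put $\rho_k=\ell_{1k}b^k/\ell_{0k}$. For three exponents $k_1<k_2<k_3$, the determinant with columns $((\rho_k-1)/k,\ \rho_k,\ 1)$ would vanish. This is impossible, because its coefficient of $b^{k_2+k_3}$ is a nonzero multiple of $1/k_2-1/k_3$.

Hence $\mathcal E=\{k,k'\}$ and $T_0+T_1+\Pi_0=\spn(1,x^k,x^{k'})$. As before, $\rho=c_1/c_0$ depends only on $b$, so $y_1'-\rho y_0'\in T_0+T_1$. If $\mathcal E\ne\{1,2\}$, one of $x^{k-1},x^{k'-1}$ lies outside $\spn(1,x^k,x^{k'})$. Then $y_1'-\rho y_0'$ is a multiple of a single monomial. It has mean zero under $P$, which lives on $(0,\infty)$, so it vanishes. As this holds for an interval of values of $b$, we get $|\mathcal E|=1$, a contradiction. Thus $\mathcal E=\{1,2\}$, which is the last case of Proposition \ref{local}.

\subsection{The case of no common endpoint}

We need one more algebraic fact.

\begin{lemma}\label{pencil}
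Let $\ell_0,\ell_1$ be real polynomials of even degrees, defining shapes of different types on $\R$. Let $V_j=\spn_\C(\ell_j',1+z\ell_j')$. Then $V_0\cap(V_1\circ\gamma)\ne\{0\}$ for only finitely many invertible complex affine maps $\gamma$.
\end{lemma}

\noindent\textit{Proof.} Nonzero elements of $V_j$ have degree $d_j-1$ or $d_j$. We may thus assume $d_0=d_1=d\ge4$, and normalize $\ell_j=-z^d+O(z^{d-2})$. Suppose that the set of maps is infinite. Being algebraic, it contains a curve.

Along any sequence $\gamma_i$ on this curve, choose $s_i\in V_0$ and $t_i\in V_1$ of norm one with $s_i\propto t_i\circ\gamma_i$. Pass to a subsequence on which $s_i\to s$ and $t_i\to t$. Each of $s_i,t_i$ has at most $d$ roots, of which at least $d-1$ are bounded. So $\gamma_i$ sends some bounded root to a bounded root. If $b$ were constant on the curve, $a$ would therefore be bounded, which is impossible. Hence the curve contains sequences with $b_i\to\infty$ and sequences with $b_i\to0$.

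Let $b_i\to\infty$. The bounded roots of $t_i$ come from roots of $s_i$ that converge to one point $u$. So $s$ has a root of multiplicity at least $d-1$ at $u$. If the multiplicity were $d$, then $1+(x-c)\ell_0'=-d(x-u)^d$ for some $c$, and the roots of $\ell_0'$ would be $d-1\ge3$ distinct solutions of $(x-u)^d=-1/d$. As $\ell_0'$ is real, the center $u$ would be real. But then no solution is real, although $\ell_0'$ has odd degree. So the multiplicity is exactly $d-1$.

Write $s_i\propto s+\delta_i(1+(x-u)\ell_0')$, with $\delta_i\to0$. The roots of $s_i$ near $u$ have the form $u+\eta_i\omega(1+o(1))$, where $\omega^{d-1}=1$. Any other root is sent to infinity by $\gamma_i$. So $t$ has degree $d-1$, and its roots form a regular polygon, possibly reduced to a point. This means that $\ell_1'=-dz^{d-1}+\epsilon_1$. Using $b_i\to0$, we obtain in the same way $\ell_0'=-dx^{d-1}+\epsilon_0$.

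Suppose $\epsilon_0\ne0$. Then $\ell_0'$ has simple roots, so the polynomial $s$ above is proportional to
$$x^d+cx^{d-1}-\epsilon_0(x+c)/d-1/d$$
for some $c$. As $s'(0)\ne0$, we have $u\ne0$. The polynomial $s''\propto x^{d-3}(dx+(d-2)c)$ vanishes to order $d-3$ at $u$, so $d=4$ and $c=-2u$. The equations $s'(u)=s(u)=0$ now give $\epsilon_0=-8u^3$ and $u^4=-1/12$. So $\epsilon_0^4<0$, which is absurd. Thus $\epsilon_0=0$, and by symmetry $\epsilon_1=0$. The types agree, a contradiction. \qed\\

Move $\xi_*$ so that $\dim(T_0\cap T_1)$ is locally minimal, hence locally constant. If $L$ is active for $f_1$, then $y_1'\in Z(\gamma)$ by Lemma \ref{orbit}. Since $L$ is inactive for $f_0$, the elements of $Z(\gamma)$ have at most a logarithmic singularity at $L$, so $\nu_1=0$. In the same way, the exponent at every active endpoint vanishes. We order the shapes so that $r_0\ge r_1$, and distinguish four situations.

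\medskip
\noindent\textbf{1. $T_0\cap T_1=\{0\}$ and $r_1\le1$.} By \eqref{poly}, both $\ell_j$ are polynomials. If $r_j=1$, put the active endpoint at zero. If $r_j=2$, the support is $\R$, so $d_j$ is even, and we center $\ell_j$ so that it has no term of degree $d_j-1$. Set
$$q_j=\ell_j-(1+z\ell_j')/d_j\ \text{ if }r_j\ge1,\qquad q_j=\ell_j\ \text{ if }r_j=0.$$
Then $A=m(q_1\circ\gamma-q_0)$. For $r_j\ge1$ we have $\deg q_j\le d_j-r_j$, while the nonconstant elements of $T_j+\Pi_0$ have larger degree. If $q_0$ is constant, then $\ell_0\in\spn(1,x^{d_0})$, and on $\X$
\begin{equation}\label{mono}
Q_0\propto m(x^{d_0-2})\ \text{ if }r_0=2,\qquad Q_0\propto m(x^{d_0-1})^2\ \text{ if }r_0=1.
\end{equation}
The analogous formulas, in the variable $z$, hold for $\widetilde Q$ when $q_1$ is constant.

Fix $m$ and let $\gamma$ vary. If $r_1=0$, we can let $b\to0$ with $a=a_0$ arbitrary. If $r_1=1$, then $\gamma$ lies on the curve $m(\sigma_1(a+bx))=0$, whose leading coefficient in $a$ is a nonzero constant. So each complex component of this curve reaches $b=0$, at a root $a_0$ of $\sigma_1$. In both cases $Q_1\to0$ by \eqref{bsq}, while $Q_0$ is fixed. So $U$ is not constant, and by Lemma \ref{residue}, $A$ and $U$ are rational functions of $b$.

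As $b\to0$,
$$A(b)\to q_1(a_0)-m(q_0),\qquad U(b)/b^2\to\widetilde Q(a_0)/Q_0(m),$$
where $\widetilde Q(a_0)$ depends only on $a_0$. Here $m$ ranges over an open subset of $\{m\perp T_0,\ m(1)=1\}$, and $a_0$ can be taken in a finite set. So $m(q_0)$ is constant, and $q_0$ is constant. If $q_1$ is constant too, then $\widetilde Q(a_0)\ne0$, so $Q_0$ is constant. By \eqref{mono}, we obtain
\begin{equation}\label{pure}
q_1\text{ constant}\ \Longrightarrow\ d_0=r_0.
\end{equation}

\begin{itemize}
\item If $(r_0,r_1)=(2,0)$, then $a_0$ is arbitrary, so $q_1=\ell_1$ is constant, and $d_0=2$. The pair is of kind (c).

\item If $(r_0,r_1)=(1,1)$, symmetry shows that $q_1$ is constant and that $d_0=d_1=1$. Then $1\in T_0+T_1$, which is impossible.

\item If $(r_0,r_1)=(2,1)$, we have $q_1\circ\gamma\in\spn(1,x^{d_0-1},x^{d_0},\sigma_1\circ\gamma)$ for an open set of $\gamma$. If $d_0\ge4$, the coefficients of $x$ and $x^2$ show that the Wronskian of $q_1'$ and $\sigma_1'$ vanishes on an interval. As $\deg q_1<\deg\sigma_1$, $q_1$ is then constant, contradicting \eqref{pure}.

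So $d_0=2$. Then $T_0+\Pi_0=\Pi_2$, $m$ is fixed on $\Pi_2$, and $d_1\ge3$. Let $h$ be a polynomial of degree less than $d_1$ such that $m(h\circ\gamma)$ depends locally only on $b$. Then $h\circ\gamma\in\Pi_2+T_1$, so $h\in\Pi_2$. Since $m(h(a+bx))$ does not depend on $a$, $h$ is constant. We apply this first to $h=q_1$, and then, using $U$ and \eqref{mono}, to $h=z^{d_1-1}$. The second application is a contradiction.
\end{itemize}

\noindent\textbf{2. $T_0\cap T_1=\{0\}$ and $r_0=r_1=2$.} We keep the notation above and assume $d_0\ge d_1$, so that $d_0\ge4$. Let $m_*$ come from $\xi_*$. Let $\eta$ be a linear functional that vanishes on $T_0+\Pi_0$, with $\eta(x)=1$, and put $m=m_*+(\mu/b)\eta$. The two equations $m\perp T_1$ are polynomial in $(a,b,\mu)$. At $b=0$ they reduce to
\begin{equation}\label{wr}
\ell_1'(a)^2=\ell_1''(a),\qquad \mu\,\ell_1'(a)=-1.
\end{equation}

This system has finitely many solutions, and we claim that they give at least two values of $\mu$. The polynomials $W=\ell_1'^2-\ell_1''$ and $\ell_1'^2$ have the same coefficients in degrees at least $d_1-1$. By Newton's identities, the values of $\ell_1'$ at the $2d_1-2$ roots of $W$ therefore sum to zero. They are not all zero, because a zero of $\ell_1'$ of order $k$ is a zero of $W$ of order $k-1$. The claim follows.

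Through each solution of \eqref{wr} passes a complex curve of solutions $(a,b,\mu)$ on which $b$ is not constant. By Lemma \ref{pencil}, it lies in $\X_\C$ for small $b\ne0$. Along it, $m(h\circ\gamma)$ stays bounded for every polynomial $h$, so $Q_1\to0$ by \eqref{bsq}. On the other hand, $Q_0$ is a nonzero polynomial in $\mu/b\to\infty$, so it stays away from zero. Thus $U$ is not constant, and Lemma \ref{residue} applies.

Now $bA(b)\to-\mu\,\eta(q_0)$ along each of these curves. Since $\mu$ takes two values, $\eta(q_0)=0$. As $\eta$ was arbitrary, $q_0\in T_0+\Pi_0$, so $q_0$ is constant. The same argument applies to $q_1$ if $d_1\ge4$, and $q_1$ is constant if $d_1=2$. The types being different, $d_0>d_1$.

As $U$ depends only on $b$, \eqref{mono} gives $x^{d_0-2}-k(b)z^{d_1-2}\in T_0+T_1$ for some function $k$. Comparing degrees, we find $d_1=d_0-2$ and
$$b^{-d_1}(z-a)^{d_1}-k(b)z^{d_1-2}\in\spn(z^{d_1-1},1+z\ell_1').$$
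The coefficient of $z^{d_1-2}$ shows that $a^2$ is a function of $b$. This is impossible, since $\gamma$ fills an open set.

\medskip
\noindent\textbf{3. $r_1=1$ and $T_1\subset T_0$.} Let $L$ be the active endpoint of $f_1$, with $\alpha_1=0$. Moving $L$ with $P$ fixed gives a curve $\gamma_L$ with $\gamma_L(L)=0$ and $\sigma_1\circ\gamma_L\in T_0$. This curve satisfies the first-order condition for every nearby $P\perp T_0$. So $\X$ is the product of the curve and of an open subset of $\{P\perp T_0\}$. The velocity $w=\partial_L\gamma_L\in\Pi_1$ satisfies $w(L)=-b\ne0$.

We may assume that $\partial_Lb\ne0$. Otherwise $w$ would be constant at all nearby frames, and $P(\sigma_1\circ\gamma)=0$ would imply $P(\sigma_1'\circ\gamma)=0$. Then $\sigma_1'\propto\sigma_1$, which is impossible because $\sigma_1\circ\gamma$ has a zero $x_0\in K$.

If $r_0=1$, the functions $\sigma_1\circ\gamma_L$ are proportional. So $\gamma_L(x_0)$ is a zero of $\sigma_1$, and it does not depend on $L$. If $r_0=2$, then $\sigma_1$ extends analytically to $\R$. In both cases, $\sigma_1$ is a polynomial by Lemma \ref{contract}. Hence so is $\ell_1$. So is $\ell_0$, since $p\ell_0'+p'=\sigma_1\circ\gamma$ for some nonzero $p\in\Pi_1$, and $\ell_0'$ has no pole at the zero of $p$.

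As in situation 1, $U$ is not constant along the curve. By Lemma \ref{residue}, $g_1-\ell_0\in T_0+\Pi_0$ for $L$ in an interval. Differentiating gives $wy_1'\in T_0+\Pi_0$. This space also contains $(x-L)y_1'=\sigma_1\circ\gamma-1$. Since $w(L)\ne0$, it contains $y_1'$ and $xy_1'$.

If $r_0=1$, the elements of $T_0+\Pi_0$ have degree $0$ or $d_0$. So $d_0=d_1=1$, and the pair is of kind (a). If $r_0=2$ and $d_0\ge4$, the degrees force $y_1'=c\ell_0'+c'$ with $c'x\in T_0+\Pi_0$. Then $c'=0$ and $P(y_1')=0$, contradicting regularity. So if $r_0=2$, then $d_0=2$ and $d_1\le2$. This is the last case of Proposition \ref{local}.

\medskip
\noindent\textbf{4. $r_0=r_1=2$ and $T_0\cap T_1\ne\{0\}$.} Suppose that $T_0=T_1$, and let $h=y_1-y_0$. Then $h'$ and $xh'$ form a basis of $T_0$. Writing $y_0'=ph'$ and $1+xy_0'=qh'$ with $p,q\in\Pi_1$, we get $(q-xp)h'=1$. So $h'$ has no zero on $K$, contradicting $P(h')=0$.

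Thus $T_0\cap T_1=\R s$ is a line. On $\{P\perp T_0\}$, the map $P\mapsto\gamma$ has constant rank one, so its image is a curve. Write its velocity as $bw$, with $w\in\Pi_1$. Differentiating the first-order conditions gives $P(ws')=0$. This determines $w$ up to a factor, because $(w,t)\mapsto P(wt')$ is the nondegenerate Hessian pairing on $\Pi_1\times T_1$. In particular, $w$ is constant if and only if $P(s')=0$, a condition that is symmetric in the two shapes.

If $P(s')\ne0$ at some nearby frame, the slope varies along the curve. Lemmas \ref{orbit} and \ref{contract} then show that $\ell_0$ and $\ell_1$ are polynomials.

Otherwise, the curve consists of translations, for either order of the shapes. By Lemma \ref{orbit}, each $\ell_j$ solves a linear differential equation with constant coefficients, so it is an exponential polynomial. Write $s=p_jy_j'+p_j'$ with $p_j\in\Pi_1$. Then $P(p_jy_j'')=P(s')=0$, so $p_j$ is not constant. After rescaling to $b=1$, we have for $a$ in an interval
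$$1+(x-c_0)\ell_0'(x)=\rho\,\big(1+(x-c_1)\ell_1'(x+a)\big),$$
where $c_0,c_1,\rho$ may depend on $a$. The leading coefficients of the purely polynomial parts show that $\rho$ is constant. A term in $e^{\zeta x}$ with $\zeta\ne0$ would make $\rho e^{\zeta a}$ constant too, which is impossible. So $\ell_0$ and $\ell_1$ are again polynomials.

In both cases, the curve of maps $\gamma$ contradicts Lemma \ref{pencil}. This completes the proof of Proposition \ref{local}, and of Theorem \ref{main}. \qed

\end{document}
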